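# Comparing Completion Times of Semi-Markov Processes with Constant and Gamma Delays Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a real-time system is refined, a basic question is whether the new version meets every deadline with at least the probability of the old one. We study this question for finite semi-Markov processes with rational transition probabilities and without labels, non-determinism or concurrency. We show that it is undecidable, already when every residence time is either the constant 1 or gamma distributed with rate 1 and shape $1/q$, for one fixed, large integer $q$. For the same class of processes it is undecidable whether the probability of being in a given set of states is always at least $1/2$, and whether it ever equals $1/2$. These are the semi-Markov counterparts of the Positivity and Skolem problems.

## 1 Introduction

Many requirements on real-time systems are deadlines. When the duration of each step is random, a system meets a deadline only with some probability, and replacing it by another system should not lower that probability. Semi-Markov processes are a standard model for such systems. They move between states like a Markov chain, but the time spent in a state need not be exponentially distributed.

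Pedersen et al. [14] and Pedersen, Bacci and Larsen [13] compare such processes by a *faster-than relation*, which quantifies over all sequences of actions and all time bounds. The relation is undecidable, but the proof in [14] does not involve time: it goes through the universality problem for probabilistic automata. For one action, [14] proves hardness for the Positivity problem, again without using time. Thus these results do not tell us whether timing itself makes the comparison undecidable.

In this paper we remove everything except time. We consider processes that run until they reach a final state, and we observe neither their actions nor the number of steps they take. We write $U\sqsubseteq V$ if, for every $t$, the process $U$ is at least as likely as $V$ to have finished by time $t$. This is an inequality between two distribution functions of one real variable.

We show that $\sqsubseteq$ is undecidable for finite processes with rational transition probabilities that use only two fixed residence-time distributions. One is the constant 1. The other is the gamma distribution with rate 1 and shape $1/q$, for a suitable large integer $q$. The number of states can be bounded by a constant. As a consequence, the Skolem and Positivity problems for the transient probabilities of such processes are undecidable. We also derive that parallel timing anomalies for $\sqsubseteq$ cannot be detected algorithmically, under maximum composition and with shifted delays allowed. The proof needs $q$ to be large, and it does not cover constant and exponential delays.

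The idea is as follows. A run with $n$ constant delays finishes at time $n+x$ if its gamma delays add up to $x$. For large $n$ and small $x$, the difference between two distribution functions can oscillate rapidly in $x$, and we can prescribe the amplitude of this oscillation with high precision. We choose an amplitude that exceeds 1 only near encodings of the solutions of a Diophantine equation, and we add a non-oscillating term of height 1. The sum is then negative somewhere exactly when the equation is solvable.

**Related Work.** The closest works are [13, 14], discussed above. For discrete-time Markov chains, Akshay et al. [1] show that threshold problems for transient probabilities are as hard as the Skolem and Positivity problems for linear recurrences. Positivity is decidable up to order five [12], and two recent preprints announce its decidability for simple recurrences of every order [18, 19]. Continuous-time Markov chains lead to the continuous Skolem problem [3], for which Chonev et al. [5] give conditional decidability and Diophantine hardness results. To our knowledge, none of these problems is known to be undecidable.

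Positivity is undecidable for recurrences over multivariate polynomial rings [6] and for non-linear recurrences [10]. Quantitative reachability is undecidable for stochastic timed games with one player and four clocks [2], and concurrent constant delays can make long-run frequencies undefined [4]. Our processes have no player and only one running delay at a time.

We use several classical ideas. Section 4 is in the style of the reductions of Richardson [15] and Laczkovich [8] from Hilbert's tenth problem to inequalities with sines. Their one-variable expressions contain nested sines, which we have to avoid. The saddle point in Section 5 is that of Wright's generalised Bessel function [17]. The simulation of signed weights by probabilities in Section 6 goes back to Turakainen [16].

## 2 Notation and Preliminaries

We write $\|a\|$ for the distance from a real number $a$ to the nearest integer, and $|Z|_1$ for the sum of the absolute values of the coefficients of a polynomial $Z$. The Dirac measure at 1 is $\delta_1$. For an integer $q\ge1$, the gamma distribution $\gamma_q$ has density $e^{-x}x^{1/q-1}/\Gamma(1/q)$. The Laplace transforms of $\delta_1$ and $\gamma_q$ are $e^{-s}$ and $(1+s)^{-1/q}$. Powers of complex numbers are principal values.

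For a power series $A(y)=\sum_{j\ge1}A_jy^j$ with positive radius of convergence, let
$$A^\flat(x)=\sum_{j\ge1}A_j\frac{x^{j/q-1}}{\Gamma(j/q)}\qquad(x>0).$$
The Laplace transform of $A^\flat$ is $A(s^{-1/q})$ for large $s$, and $(AB)^\flat$ is the convolution $A^\flat*B^\flat$. If $y^{q+1}$ divides $A$, then $A^\flat$ extends continuously to $0$ with value $0$.

Consider the contour
$$v(\xi)=1-|\xi|+i\xi\qquad(\xi\in\mathbb R),$$
on which $|v|\ge1/\sqrt2$ and $|\arg v|<3\pi/4$. Hankel's formula for $1/\Gamma$ gives
$$A^\flat(x)=\frac{r}{2\pi i}\int e^{xrv}A\big((rv)^{-1/q}\big)\,dv. \tag{1}$$
This holds for all large $r$, and for all $r>0$ if $A$ is a polynomial.

We use the Davis–Putnam–Robinson–Matiyasevich theorem in the following form.

**Theorem 2.1** ([9])**.** *There are $m,\Delta\ge1$ such that it is $\Sigma^0_1$-complete whether a polynomial $P\in\mathbb Z[X_1,\dots,X_m]$ of degree at most $\Delta$ has a zero in $\mathbb Z^m$.*

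We fix such $m$ and $\Delta$. From Section 4 on, $P$ is the input of the reduction, and a *zero* means an integer zero. The positive constants $C$ and $c$ may change from line to line. Unless stated otherwise, these constants, the constants in $O(\cdot)$, and the thresholds meant by "large" depend only on $P$. They are computable from $P$, since each is either independent of $P$ or comes from explicit bounds on the coefficients of computed polynomials.

## 3 Semi-Markov Processes and Completion Times

We use the model of [13] with a single action, which we omit from the notation.

**Definition 3.1.** A *semi-Markov process* is a tuple $M=(S,s_0,\tau,\rho)$, where $S$ is a finite set of states, $s_0\in S$ is the start state, $\tau$ is a stochastic matrix on $S$, and $\rho$ assigns to each state a probability measure on $\mathbb R_{\ge0}$. It is a *$q$-process* if $\tau$ is rational and $\rho$ takes only the values $\delta_1$ and $\gamma_q$. It is *terminating* if it has a distinguished absorbing *final state* that is reached with probability 1.

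On entering a state $s$, the process waits for a time drawn from $\rho(s)$ and then moves to $s'$ with probability $\tau(s,s')$. All draws are independent. We write $M(t)$ for the state at time $t$, taken right-continuous in $t$.

**Definition 3.2.** The *completion time* $T_M$ of a terminating process is the time at which it enters its final state. Let $F_M(t)=\mathbb P(T_M\le t)$. We say that $U$ *completes faster than* $V$, written $U\sqsubseteq V$, if $F_U(t)\ge F_V(t)$ for all $t\ge0$.

This is the comparison made by the relation of [13] when a whole run is regarded as one step.

**Example 3.3.** Let $U$ perform a $\gamma_q$-delay followed by a $\delta_1$-delay, and let $V$ perform them in the opposite order. Their first steps are incomparable, but $F_U=F_V$. If $U$ instead repeats its constant delay with probability $1/2$ each time, then $T_U$ has Laplace transform $yz/(2-z)$, where $z=e^{-s}$ and $y=(1+s)^{-1/q}$.

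**Proposition 3.4.** *For terminating $q$-processes, $F_U=F_V$ is decidable and $U\not\sqsubseteq V$ is semi-decidable.*

*Proof.* Solving a linear system expresses the Laplace transform of $T_M$ as a rational function of $z$ and $y$. Since $e^{-s}$ is not an algebraic function, two transforms agree if and only if the rational functions do.

By right-continuity, $U\not\sqsubseteq V$ holds if and only if $F_U(t)<F_V(t)$ for some rational $t$. Both values can be approximated to any precision by summing over paths of bounded length. ∎

## 4 Diophantine Equations as Oscillations

In this section we encode the zeros of $P$ by a function of two real variables $u>0$ and $w\ge1$. Put $\langle\theta\rangle=2-2\cos\theta$, so that
$$16\|\theta/2\pi\|^2\le\langle\theta\rangle\le4\pi^2\|\theta/2\pi\|^2.$$
For $1\le j\le m$ let
$$d_j=2m+2j,\qquad \alpha_j=(d_j+1)uw^{d_j},\qquad \beta_j=d_juw^{d_j+1},\qquad X_j=\frac{w\sin\alpha_j}{u},$$
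and define
$$D(u,w)=(u-6)^2+w^{8m+4}\langle u\rangle+w^{4m}\langle uw\rangle+\sum_{j=1}^m\Big(w^{2\Delta-1}\langle\alpha_j\rangle^\Delta+w\langle\beta_j\rangle\Big)+u^{2\Delta}P(X_1,\dots,X_m)^2 .$$
Intuitively, the first three terms force $u$ to be near $2\pi$ and $w$ to be near an integer $b$. The $X_j$ then read integers from the expansion of $w-b$ in powers of $1/b$. We call $\omega\ge1$ a *witness* if $D(2\pi,\omega)\le1/4$.

**Lemma 4.1.** *If $P$ has no zero, then $D(u,w)\ge1$ for all $u>0$ and all large $w$. If $P$ has a zero, then there are arbitrarily large witnesses.*

*Proof.* Suppose that $D(u,w)<1$ with $w$ large. Every term of $D$ is non-negative, and hence less than 1. The first two terms give $u=2\pi(1+\varepsilon)$ with $|\varepsilon|\le w^{-4m-2}$. The third then gives $w=b+O(w^{-2m})$ for an integer $b$.

Fix $j$ and put $d=d_j\le4m$. We have $\|\beta_j/2\pi\|\le w^{-1/2}$, and $\alpha_j/2\pi\in\mathbb Z+r$ for some $r$ with $|r|\le w^{-1+1/(2\Delta)}$. The polynomial $t\mapsto(d+1)bt^d-dt^{d+1}$ has value $b^{d+1}$ at $b$ and derivative $d(d+1)t^{d-1}(b-t)$. Therefore
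$$\frac{b\alpha_j-\beta_j}{2\pi}=(1+\varepsilon)\Big(b^{d+1}+O\big(w^{d-1}(w-b)^2\big)\Big)=b^{d+1}+O(1/w).$$
It follows that $br=k_j+O(w^{-1/2})$ for an integer $k_j=O(w^{1/(2\Delta)})$. Since $w|r|^3\le w^{-1/2}$, we obtain
$$X_j=\frac{w\sin 2\pi r}{2\pi(1+\varepsilon)}=k_j+O(w^{-1/2}).$$
By the mean value theorem, $P(X)-P(k)=O(w^{-1/(2\Delta)})$. Since $u>5$, the last term of $D$ gives $|P(X)|<1/5$. So the integer $P(k)$ is $0$.

Conversely, let $P(k)=0$. In the rest of this proof, constants may depend on $k$. Let $b$ be a large multiple of $(4m+1)!$, and put
$$u=2\pi,\qquad w=b+\sum_{l=1}^m\frac{k_l}{d_l(d_l+1)}\,b^{-d_l}.$$
Then $w-b=O(b^{-2m-2})$. For $d=d_j$, the binomial theorem gives, modulo 1,
$$\frac{\alpha_j}{2\pi}\equiv d(d+1)b^{d-1}(w-b)+O(b^{-6})\equiv\frac{k_j}{b}+O(b^{-3}),$$
$$\frac{\beta_j}{2\pi}\equiv d(d+1)b^{d}(w-b)+O(b^{-5})\equiv O(b^{-2}).$$
Here the summands with $l<j$ are integers, because $d_j-d_l\ge2$ and $d_l(d_l+1)$ divides $b$. As $b\to\infty$, we get $X_j\to k_j$ and $D(u,w)\to(2\pi-6)^2<1/4$. ∎

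Next we turn $D$ into a bounded function. Let $L=8m+6\Delta+5$, and define
$$E(u,w)=\chi(u/w)\Big(1-w^{-L}\big(D(u,w)-1\big)\Big),\qquad \chi(t)=e^{-t}\sum_{j=0}^L\frac{t^j}{j!}.$$
Expanding the sines and cosines gives
$$E(u,w)=\sum_{h\in\mathcal H}A_h(u,1/w)\,e^{-u/w+iuh(w)}. \tag{2}$$
Here $\mathcal H$ is a finite set of integer polynomials of degree at most $L$, which can be chosen to depend only on $m$ and $\Delta$. The $A_h$ are computable polynomials over $\mathbb Q(i)$ of degree at most $2L$ in each variable.

**Lemma 4.2.**

1. *$E(u,w)=O(1)$ for $u>0$ and $w\ge1$.*
2. *If $P$ has no zero, then $|E(u,w)|\le1$ for all $u>0$ and all large $w$.*
3. *If $\omega$ is a large witness and $|u-2\pi|,|w-\omega|\le\omega^{-3L}$, then $E(u,w)\ge1+w^{-L}/3$.*

*Proof.* For $t\ge0$ we have $0\le\chi(t)\le1$ and $1-\chi(t)\le t^{L+1}$. If $u\le w^2$, then $D=O(w^{L-1})$, and the first two claims follow using Lemma 4.1. If $u>w^2$, then $t=u/w$ satisfies $w\le t$ and $u\le t^2$. Hence $E=O(e^{-t}t^{4L})=O(e^{-w/2})$, and they follow again.

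For $u\le7$, the partial derivatives of $D$ are $O(w^{2L})$. So in the third claim $D(u,w)\le1/2$, and $E\ge(1-O(w^{-L-1}))(1+w^{-L}/2)$. ∎

## 5 Oscillations from Gamma Delays

By Pell's equation, there are infinitely many integers $k$ for which $2k^2+1$ is a square. We fix one with $q=2k^2\ge64L$, and put
$$p=q/2,\qquad \kappa=\sqrt{\frac{q}{2(q+1)}}.$$
Then $\kappa$ is rational, and $8$ divides $q$ because $q+1$ is an odd square. Note that $q$ does not depend on $P$.

### 5.1 An Oscillation with Prescribed Amplitude

For $h\in\mathcal H$, let $g_h(Y)=-Y^{p+1}+iY^ph(1/Y)$. This is a polynomial without constant term. Let $\Lambda_h(Y)$ be the Taylor polynomial of degree $q$ of $\exp(iqY+g_h(Y))$. Then $\Lambda_h(0)=1$, and for small $|Y|$,
$$\Lambda_h(Y)=\exp\big(iqY+g_h(Y)+O(|Y|^{q+1})\big). \tag{3}$$

Let $\zeta_k=e^{i\pi k/q}$, where $k$ ranges over $1,5,9,\dots,2q-3$. These are the roots of $X^p=i$. For $n\ge1$ define
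$$\Omega_n(Y)=\sum_{h\in\mathcal H}A_h(nY^p,Y)\,\Lambda_h(Y)^n,\qquad H_n(y)=\operatorname{Re}\sum_k\Omega_n\big(i(1-\zeta_k)y\big),\qquad \varphi_n=(y^pH_n)^\flat,$$
where the real part is taken coefficientwise. The sum over $k$ is symmetric in the $\zeta_k$, so $H_n\in\mathbb Q[y]$. This is the only purpose of the terms with $k\ne1$.

Put $a_k=2\sin(k\pi/2q)$ and $a=a_1$, so that $a_k\ge a$ and $i(1-\zeta_k)=a_ke^{ik\pi/2q}$. On the contour $v(\xi)$ define
$$\vartheta=\frac{k\pi}2-\arg v,\qquad \eta_k=\frac{a_k}{a}|v|^{-1/q}e^{i\vartheta/q},\qquad \Phi_k=v+iq\eta_k.$$
The functions $\eta_k$ are bounded, and $\eta_1=1$ at $\xi=1$. Let $\ell(\xi)=\min(|\xi-1|^2,|\xi-1|)$.

**Lemma 5.1.** *We have $\operatorname{Re}\Phi_1\le-c\,\ell(\xi)$, and $\operatorname{Re}\Phi_k\le-c(1+|\xi|)$ for $k\neq1$.*

*Proof.* We have
$$\operatorname{Re}\Phi_k=1-|\xi|-\frac{a_k}{a}|v|^{-1/q}\,q\sin(\vartheta/q).$$
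We consider three cases.

**(Case $k\ne1$ or $\xi\le0$)** Here $\pi/2\le\vartheta\le q\pi-\pi/2$, so $q\sin(\vartheta/q)\ge q\sin(\pi/2q)\ge\sqrt2$. Thus $\operatorname{Re}\Phi_k\le1-|\xi|-\sqrt2|v|^{-1/q}$. This bound is negative everywhere, since $|v|\le1$ for $|\xi|\le1$. It is continuous and asymptotic to $-|\xi|$, so it is at most $-c(1+|\xi|)$.

**(Case $k=1$ and $0\le\xi\le1$)** Here $|v|\le1$, $|v|\sin\vartheta=1-\xi$ and $|v|\cos\vartheta=\xi$. Hence $|v|^2\cos^2(\vartheta/2)=(|v|^2+|v|\xi)/2\le(1+\xi)/2$, and
$$q\sin\frac\vartheta q\ge2\sin\frac\vartheta2=\frac{1-\xi}{|v|\cos(\vartheta/2)}\ge(1-\xi)\Big(1+\frac{1-\xi}4\Big).$$
So $\operatorname{Re}\Phi_1\le-(1-\xi)^2/4$.

**(Case $k=1$ and $\xi\ge1$)** Here $|v|\ge1$ and $\vartheta=-\arctan((\xi-1)/\xi)$. So $\operatorname{Re}\Phi_1\le1-\xi+(\xi-1)/\xi=-(\xi-1)^2/\xi$. ∎

To a pair $n\ge1$, $x>0$ we associate the parameters
$$w=\Big(\frac{n}{a^qx}\Big)^{1/(q+1)},\qquad u=nw^{-p},\qquad B=n/w=uw^{p-1}. \tag{4}$$

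**Proposition 5.2.** *There is a computable $w_0\ge1$, beyond the threshold in Lemma 4.2(2), with the following properties. If $w<w_0$, then $|\varphi_n(x)|\le Ce^{Cx}$. If $w\ge w_0$, then*
$$\sqrt{\pi x}\,\varphi_n(x)=\kappa E(u,w)\cos\big((q+1)B\big)+O\big(w^{4L}n^{-1/2}\big).$$

*Proof.* By (1), for every $r>0$, the number $\sqrt{\pi x}\,\varphi_n(x)$ is the real part of
$$\sum_k\frac{\sqrt{xr}}{2\sqrt\pi\,i}\int e^{xrv}\,\Omega_n(Y_k)\,v^{-1/2}\,dv,\qquad Y_k=i(1-\zeta_k)(rv)^{-1/q}. \tag{5}$$
We choose $r$ in three ways. The last case determines $w_0$.

**(Case $w<w_0$)** Then $x\ge cn$. Take $r=1$. The $Y_k$ are bounded, so $|\Omega_n(Y_k)|\le e^{Cn}$, and the claim follows.

**(Case $w\ge w_0$ and $B<1$)** Take $r=1/x$. Since $x=B(aw)^{-q}$ and $n<w$, we have $Y_k=O(1/n)$. Thus $\Omega_n(Y_k)$ and (5) are $O(1)$. This suffices, because $E=O(1)$ and $w^{4L}n^{-1/2}\ge1$.

**(Case $w\ge w_0$ and $B\ge1$)** Take $r=(aw)^q$, so that $xr=B$ and $Y_k=\eta_k/w$. By (3), the contribution of a pair $(h,k)$ to (5) is
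$$I_{h,k}=\frac{\sqrt B}{2\sqrt\pi\,i}\int e^{B\Phi_k}\,\Psi\,v^{-1/2}\,dv,\qquad \Psi=A_h(u\eta_k^p,\eta_k/w)\exp\big(ng_h(\eta_k/w)+O(uw^{-p-1})\big).$$
As a polynomial in $\eta$, the expression $ng_h(\eta/w)$ has coefficients $O(uw^L)$. Its value at $\eta=1$ is $-u/w+iuh(w)$.

Suppose that $k\ne1$. We have $u\le B$ and $uw^L=Bw^{L+1-p}$. For large $w$, Lemma 5.1 therefore gives $I_{h,k}=O(B^{2L+1}e^{-cB/2})=O(B^{-1/2})$.

Now let $k=1$, let $c$ be the constant of Lemma 5.1, and let $E_h$ be the summand of (2) indexed by $h$. Put $t=\min(|\xi-1|,1)$, so that $\eta_1-1=O(t)$ and $t^2\le\ell(\xi)$. From $|e^z-1|\le|z|e^{|z|}$ we get
$$|\Psi-E_h|\le C(1+u)^{2L}\big((1+uw^L)t+uw^{-p-1}\big)\exp\big(-u/w+Cuw^Lt+Cuw^{-p-1}\big).$$
By the inequality of arithmetic and geometric means,
$$Cuw^Lt\le cBt^2/2+O(uw^{2L+1-p}).$$
So for large $w$ the exponent above is at most $-u/(2w)+cB\ell/2$. We also have $uw^{-p-1}\le(1+u)^2B^{-1/2}$ and $(1+u)^{2L+2}e^{-u/(2w)}=O(w^{2L+2})$. Hence
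$$|\Psi-E_h|\le Cw^{3L+2}\big(|\xi-1|+B^{-1/2}\big)e^{cB\ell/2}.$$
By Lemma 5.1, replacing $\Psi$ with $E_h$ changes $I_{h,1}$ by at most
$$Cw^{3L+2}\sqrt B\int\big(|\xi-1|+B^{-1/2}\big)e^{-cB\ell/2}\,d\xi=O(w^{3L+2}B^{-1/2}).$$

The remaining integral depends only on $q$ and $B$. Near $\xi=1$ we have $v/i=1+(1+i)(\xi-1)$ and $\eta_1=(v/i)^{-1/q}$, so
$$\Phi_1=i(q+1)-(1+1/q)(\xi-1)^2+O(|\xi-1|^3),\qquad v^{-1/2}\,dv=\big(\sqrt2\,i+O(|\xi-1|)\big)\,d\xi.$$
Lemma 5.1 and Laplace's method [11] give
$$\frac{\sqrt B}{2\sqrt\pi\,i}\int e^{B\Phi_1}v^{-1/2}\,dv=\kappa e^{i(q+1)B}+O(B^{-1/2}).$$
Finally, $E_h=O(w^{2L})$, the sum $\sum_hE_h=E$ is real, and $w^{3L+2}B^{-1/2}\le w^{4L}n^{-1/2}$. ∎

### 5.2 From Amplitude to Sign

We now add a term of height $\kappa/\sqrt{\pi x}$, together with terms that absorb the errors. For a positive integer $G$, let
$$J_n(y)=y^p\big(H_n(y)+\kappa\big)+G\Big(y^{5q/8}+\frac{y^{q/8}}n+\frac{y^q}{1-Gy^q}\Big).$$
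This series has rational coefficients, and $\psi_n=J_n^\flat$ is given by
$$\psi_n(x)=\varphi_n(x)+\frac{\kappa}{\sqrt{\pi x}}+G\Big(\frac{x^{-3/8}}{\Gamma(5/8)}+\frac{x^{-7/8}}{n\Gamma(1/8)}+e^{Gx}\Big).$$
We write $\asymp$ for equality up to constant factors.

**Lemma 5.3.** *One can compute $G$ such that the following hold.*

1. *$\psi_n(x)=O(x^{-7/8}+e^{Gx})$ for all $n\ge1$ and $x>0$.*
2. *If $P$ has no zero, then $\psi_n(x)\ge0$ for all $n\ge1$ and $x>0$.*
3. *For every large witness $\omega$ there are $n\asymp\omega^p$ and $x\asymp\omega^{-p-1}$ such that $\psi_n\le-c\,\omega^{-L}x^{-1/2}$ on $[x-\omega^{-2q},x]$.*

*Proof.* If $w\ge w_0$, then $w^{4L}\le w^{(q+1)/16}=O((n/x)^{1/16})$. So the error term in Proposition 5.2 is at most a constant times
$$n^{-3/8}x^{-1/16}=(x^{1/8})^{5/8}(x^{-3/8}/n)^{3/8}\le x^{1/8}+x^{-3/8}/n.$$
Choose $G$ so that the last summand of $\psi_n$ exceeds both this error divided by $\sqrt{\pi x}$ and the bound $Ce^{Cx}$ for $w<w_0$. The first two claims then follow from Lemma 4.2.

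For the third, take $n=\lfloor2\pi\omega^p\rfloor$. As $w$ runs through $[\omega,\omega+\omega^{2-p}]$, the angle $(q+1)n/w$ changes by $2\pi(q+1)+o(1)$. Choose $w$ in this interval so that its cosine is $-1$, and let $x=na^{-q}w^{-q-1}\asymp\omega^{-p-1}$.

Replacing $x$ by any $x'\in[x-\omega^{-2q},x]$ changes each parameter in (4) by a factor $1+O(\omega^{1-3p})$. So the parameters of $(n,x')$ satisfy
$$u=2\pi+O(\omega^{1-p}),\qquad w=\omega+O(\omega^{2-p}),\qquad \cos((q+1)B)=-1+O(\omega^{-2p}).$$
Since $p\ge32L$, Lemma 4.2(3) applies. With Proposition 5.2 it gives
$$\sqrt{\pi x'}\,\psi_n(x')\le-\kappa w^{-L}/3+O(\omega^{-p/8})\le-c\,\omega^{-L}.\qquad∎$$

### 5.3 Smoothing

The functions $\psi_n$ are unbounded near $0$, whereas a difference of distribution functions is bounded. We therefore convolve them with narrow probability densities. Let
$$K_n(y)=1-\frac1n\sum_{j=1}^n(1+y)^{-j}=1-\frac{1-(1+y)^{-n}}{ny},$$
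and note that $K_n(0)=0$.

**Lemma 5.4.** *The function $\mu_n=(K_n^q)^\flat$ is a probability density on $(0,\infty)$, and $\mu_n(x)=O(x^{-1-1/q}/n)$.*

*Proof.* For $\operatorname{Re}y>0$, the function $K_n$ is analytic and $|1-K_n(y)|\le\min(1,2/(n|y|))$. We may therefore collapse the contour in (1) onto the negative real axis, which gives
$$K_n^\flat(x)=\frac1\pi\int_0^\infty e^{-\sigma x}\operatorname{Im}K_n\big(\sigma^{-1/q}e^{i\pi/q}\big)\,d\sigma=O(x^{-1-1/q}/n).$$

We have $1-K_n(y)=\int_0^\infty e^{-yt}\nu(t)\,dt$, where $\nu(t)=n^{-1}e^{-t}\sum_{j<n}t^j/j!$ is positive and decreasing. For $\alpha,\beta>0$, pairing successive half-periods of the sine shows that
$$\operatorname{Im}K_n(\alpha+i\beta)=\int_0^\infty e^{-\alpha t}\nu(t)\sin(\beta t)\,dt\ge0.$$
Hence $K_n^\flat\ge0$. By analytic continuation, its Laplace transform equals $K_n(s^{-1/q})$ for all $s>0$. This tends to 1 as $s\to0$, so $K_n^\flat$ is a probability density.

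The function $\mu_n$ is its $q$-fold convolution. The bound carries over, because one of any $q$ numbers with sum $x$ is at least $x/q$. ∎

Let $f_n=(J_nK_n^q)^\flat=\psi_n*\mu_n$. Since $y^{q+1}$ divides $J_nK_n^q$, the function $f_n$ is continuous on $[0,\infty)$ and $f_n(0)=0$.

**Proposition 5.5.**

1. *$f_n(x)=O(1/x+e^{Gx})$ for all $n\ge1$ and $x>0$.*
2. *If $P$ has no zero, then $f_n\ge0$ for all $n$.*
3. *If $P$ has a zero, then $f_n(x)\to-\infty$ along a sequence of pairs $(n,x)$ with $n\to\infty$ and $x\to0$.*

*Proof.* Splitting the integral at $x/2$ and using Lemma 5.4 gives
$$\int_0^x(x-t)^{-7/8}\mu_n(t)\,dt=O(x^{-7/8}+x^{-7/8-1/q})=O(1+1/x).$$
The first two claims now follow from Lemma 5.3.

For the third, let $\omega\to\infty$ through witnesses, take $n$ and $x$ from Lemma 5.3(3), and put $t_0=\omega^{-2q}$. The density $\mu_n$ gives $[0,t_0]$ mass $1-O(\omega^{2-p})$. So this interval contributes at most $-c\,\omega^{(p+1)/2-L}$ to $f_n(x)$. Splitting at $x/2$ again, the rest contributes at most
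$$\frac Cn\int_{t_0}^x(x-t)^{-7/8}t^{-1-1/q}\,dt=O\big(x^{-7/8}t_0^{-1/q}/n\big)=O(\omega^{(23-p)/8}),$$
which tends to $0$. ∎

## 6 Undecidability

It remains to place $f_n$ at time $n$ and to realise the resulting function by two processes. Let
$$R(z,y)=\sum_{n\ge1}n^{q+1}J_n(y)K_n(y)^q\,z^n\in y^{q+1}\mathbb Q[[z,y]].$$

**Lemma 6.1.** *One can compute $Q\in\mathbb Q[z,y]$ and $N\in\mathbb N$ such that $Q(z,0)=(1-z)^N$ and $QR$ is a polynomial, which is also computable. The degrees of $Q$ and $QR$ are bounded independently of $P$.*

*Proof.* Let $\Lambda$ range over the list consisting of $1$, the polynomials $\Lambda_h(i(1-\zeta_k)y)$, and their coefficientwise conjugates. Each has $\Lambda(0)=1$. By the definitions of $J_n$ and $K_n$, the expression $y^q(1-Gy^q)n^{q+1}J_nK_n^q$ is an explicit linear combination of the sequences $(\Lambda(y)/(1+y)^j)^n$ with $0\le j\le q$. Its coefficients are polynomials in $n$ and $y$ of bounded degree. Let $d$ exceed their degrees in $n$, and put
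$$Q=(1-Gy^q)\prod_{\Lambda,j}\big((1+y)^j-z\Lambda(y)\big)^d.$$
Summing the geometric series and their derivatives shows that $y^qQR$ is an explicit polynomial of bounded degree. Since $QR$ is a power series, it is a polynomial too. The coefficients of $Q$ are rational, because $Q$ is symmetric in the $\zeta_k$ and invariant under conjugation. ∎

For rational $0<\varepsilon\le1$, write
$$Q(z/2,\varepsilon y)=(1-z/2)^N-Z_1(z,y).$$
The polynomial $Z_1$ is divisible by $y$, and its coefficients are $O(\varepsilon)$. Choose $\varepsilon$ so that $\theta=2^N|Z_1|_1<1$ and $G\varepsilon^q\le1/4$. For $t\ge0$ define
$$f(t)=e^{-t}+\varepsilon^q\sum_{1\le n\le t}2^{-n}n^{q+1}e^{-(t-n)}f_n\big(\varepsilon^q(t-n)\big).$$
This function is continuous, and $f(0)=1$.

**Lemma 6.2.** *If $P$ has no zero, then $f(t)>0$ for all $t\ge0$. If $P$ has a zero, then $f(t)<0$ for arbitrarily large $t$.*

*Proof.* The first claim follows from Proposition 5.5(2). For the second, take $(n,x)$ from Proposition 5.5(3) with $x<\varepsilon^q$, and let $t=n+x/\varepsilon^q$. Then $f(t)$ is a positive multiple of
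$$f_n(x)+\sum_{j=1}^{n-1}(2/e)^j(1-j/n)^{q+1}f_{n-j}(x+j\varepsilon^q)+\frac{(2/e)^n}{\varepsilon^qn^{q+1}}.$$
By Proposition 5.5(1), $f_{n-j}(x+j\varepsilon^q)=O(e^{j/4})$. Since $2e^{-3/4}<1$, everything after the first term is bounded. The first term tends to $-\infty$. ∎

**Lemma 6.3.** *One can compute terminating $q$-processes $U$ and $V$ and a rational $c_0>0$ such that*
$$F_U(t)-F_V(t)=c_0f(t-1)\quad\text{for }t\ge1,\qquad F_U(t)=F_V(t)=0\quad\text{for }t<1.$$
*Their numbers of states are bounded independently of $P$. Their start states have residence time $\delta_1$ and are never revisited.*

*Proof.* Put $z=e^{-s}$ and $y=(1+s)^{-1/q}$, so that $s=y^{-q}-1$. By Lemma 6.1, the series $R$ converges absolutely near the origin. So for large $s$ the Laplace transform $\hat f$ can be computed termwise, and
$$s\hat f(s)=(y^{-q}-1)\big(y^q+R(z/2,\varepsilon y)\big)=\frac{Z_0(z,y)}{(1-z/2)^N-Z_1(z,y)}. \tag{6}$$
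Since $y^{q+1}$ divides $R$, the numerator $Z_0$ is a rational polynomial with $Z_0(0,0)=1$. It is divisible by $1-y^q$, so $Z_0(1,1)=0$.

We build an auxiliary process from two blocks.

- To *draw from* a polynomial $Z$, choose a monomial $z^jy^l$ with probability proportional to the absolute value of its coefficient. Then pass through $j$ states with residence time $\delta_1$ and $l$ states with residence time $\gamma_q$.
- To *pause*, pass through $N$ stages. Each stage ends with probability $1/2$, and otherwise takes a $\delta_1$-delay and starts again. The duration of a pause has transform $2^{-N}(1-z/2)^{-N}$.

The process takes one $\delta_1$-delay, draws from $Z_0$, and pauses. Then it repeats the following step: with probability $1-\theta$ it stops, and otherwise it draws from $Z_1$ and pauses. Its state records the product $\sigma\in\{+1,-1\}$ of the signs of the chosen coefficients, and it has one absorbing state for each final sign.

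Every monomial of $Z_1$ contains $y$, so only boundedly many choices occur between two delays. These choices can be merged into rational transition probabilities. If $T$ is the time of absorption, summing a geometric series gives, for all $s\ge0$,
$$\mathbb E[\sigma e^{-sT}]=\frac{1-\theta}{2^N|Z_0|_1}\cdot\frac{z\,Z_0(z,y)}{(1-z/2)^N-Z_1(z,y)}. \tag{7}$$
At $s=0$ this vanishes, so each final sign has probability $1/2$.

Let $U$ and $V$ be the auxiliary process conditioned on the final signs $+1$ and $-1$, respectively. These are terminating $q$-processes. Indeed, if $r_j$ is the rational probability of obtaining the required sign from state $j$, then conditioning deletes the states with $r_j=0$ and replaces $\tau(j,l)$ by $\tau(j,l)r_l/r_j$. It leaves the residence times unchanged.

The Laplace transform of $F_U-F_V$ is $2\,\mathbb E[\sigma e^{-sT}]/s$. By (6) and (7), this equals $c_0e^{-s}\hat f(s)$ with $c_0=2(1-\theta)/(2^N|Z_0|_1)$. Uniqueness of Laplace transforms and right-continuity give the stated identity. The bound on the number of states follows from the degree bounds in Lemma 6.1. ∎

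We can now state our main result.

**Theorem 6.4.** *There are integers $q$ and $n_0$ such that deciding $U\sqsubseteq V$ for terminating $q$-processes with at most $n_0$ states is $\Pi^0_1$-complete. For the same processes, it is undecidable whether $F_U(t)\ge F_V(t)$ for all sufficiently large $t$.*

*Proof.* Membership in $\Pi^0_1$ is Proposition 3.4. Given $P$, compute $U$ and $V$ by Lemma 6.3. By Lemma 6.2, if $P$ has no zero then $U\sqsubseteq V$, and otherwise $F_U(t)<F_V(t)$ for arbitrarily large $t$. Now apply Theorem 2.1. ∎

### 6.1 The Skolem and Positivity Problems

The same construction settles the semi-Markov versions of the problems in [1], for the integer $q$ of Theorem 6.4.

**Corollary 6.5.** *Given a $q$-process $M$ and a set $A$ of states, both of the following are undecidable:*

1. *whether $\mathbb P(M(t)\in A)\ge1/2$ for all $t\ge0$;*
2. *whether $\mathbb P(M(t)\in A)=1/2$ for some $t\ge0$.*

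*Proof.* Let $M$ take one $\delta_1$-delay and then continue as $U$ or $V$ does after its start state, each with probability $1/2$. Let $A$ consist of the start state, the final state of $U$, and the non-final states of $V$. Then $\mathbb P(M(t)\in A)$ equals $1$ for $t<1$ and $(1+c_0f(t-1))/2$ for $t\ge1$. Both claims follow from Lemma 6.2, since $f$ is continuous and $f(0)=1$. ∎

### 6.2 Parallel Timing Anomalies

In the *maximum composition* $U\parallel W$ of [13], the two components move in lockstep and choose their successors independently. The distribution function of each joint residence time is the pointwise maximum of the two individual ones. We let the composition complete when its first component does. A *timing anomaly* for $\sqsubseteq$ occurs when $U\sqsubseteq V'$ but $U\parallel W\not\sqsubseteq V'\parallel W$.

Let $W$ be the two-state context that first takes a $\delta_1$-delay and then loops forever with residence time $\delta_1*\gamma_q$.

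**Corollary 6.6.** *Given terminating processes $U$ and $V'$ with $U\sqsubseteq V'$, it is undecidable whether $U\parallel W\sqsubseteq V'\parallel W$. This holds when both are $q$-processes, except that the start state of $V'$ has a shifted exponential residence time with rational parameters.*

*Proof.* Take $U$ and $V$ from Lemma 6.3. The number of steps of $U$ has a geometric tail, and its delays have exponential moments. So we can compute rationals $\lambda>0$ and $t_1\ge1$ such that $\mathbb P(T_U>t)\le e^{-\lambda(t-t_1)}$ for all $t$. Obtain $V'$ from $V$ by making the first delay $t_1$ plus an exponential delay of rate $\lambda$. Then $U\sqsubseteq V'$.

Composition with $W$ turns the first delay of either process into $\delta_1$ and leaves all later delays unchanged. Hence $U\parallel W\sqsubseteq V'\parallel W$ if and only if $U\sqsubseteq V$. ∎

## 7 Conclusion

We have shown that timing alone makes the comparison of semi-Markov processes undecidable. One constant delay and one fixed gamma delay suffice, even when nothing but the completion time is observed. The same two delays make the Skolem and Positivity problems undecidable, while equality of completion-time distributions remains decidable.

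The integer $q$ is large. For example, Jones's universal equation of degree 4 in 58 unknowns over the natural numbers [7] gives $m=232$ and $\Delta=8$ by the four-square theorem, and then $q=332928$ is admissible. Our encoding uses many powers $s^{-j/q}$ between $s^{-1/q}$ and $s^{-1}$, and none are available when $q=1$. We therefore leave open whether $\sqsubseteq$ is undecidable for constant and exponential delays. The reduction also needs arbitrarily late deadlines, so it does not settle the comparison up to a given time bound.
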